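\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\argsup}{\mathop{\rm argsup}\limits}
\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Exact Tail Asymptotics of Bayesian Estimators\\
       in some Change-Point Type Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In change-point type models the Bayesian estimators are asymptotically
efficient, but the limit law of the posterior mean is not known explicitly. We
find the exact tails of this law when the limiting likelihood ratio is the
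exponential of a real two-sided L\'evy process. In the Brownian case the tail
is equivalent to a constant times $x^{-2}e^{-x/8}$, against $x^{-3/2}e^{-x/8}$
for the maximum likelihood estimator. In the Poisson case the two tails carry
different powers of $x$, and the constant is replaced by a periodic function of
$x\pm\ln x$. We give the general formula for a class of even convex
subexponential losses, with an integral test deciding whether its constant is
positive. For the posterior mean, we then show that the Brownian approximation
of the Poisson model with small jump size $\rho$ has vanishing relative error
exactly for normalized deviations $o(\rho^{-2})$. Finally, for $n$
observations from a density with one jump, log-Lipschitz on each side of it, we
show that the limit law gives the right tail probabilities for normalized
deviations $o(\sqrt n)$.
\end{abstract}

\section{Introduction}

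When the unknown parameter is the position of a discontinuity, the normalized
likelihood ratio typically converges to a process of the following form. Let
$X_+$ be a real L\'evy process, not identically zero, with
$\eb e^{X_+(1)}=1$, and put
$$
\psi(z)=\ln\eb e^{zX_+(1)},\quad 0\leq z\leq1.
$$
Let $X_-$ be an independent L\'evy process with
$\ln\eb e^{zX_-(1)}=\psi(1-z)$, and define
\begin{equation}
\label{proc}
\ln Z(t)=\begin{cases}
X_+(t), &\text{if } t\geq0,\\
X_-(-t), &\text{if } t\leq0.
\end{cases}
\end{equation}
Translation invariant experiments with independent increments are described in
general by Gushchin, Kordzakhia and Novikov~\cite{GKN}. The limit laws of the
posterior mean (the Pitman estimator) and of the maximum likelihood estimator
are those of
\begin{equation}
\label{vars}
\zeta=\frac{\int_\RR t\,Z(t)\,dt}{\int_\RR Z(t)\,dt}
\quad\text{and}\quad\xi=\argsup_{t\in\RR}Z(t).
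\end{equation}
If the supremum is reached at several points, $\xi$ may be any of them. The two
main examples are the processes compared by Dachian in~\cite{D}.

\bigskip\noindent
\textbf{Model 1.} One observes $n$ independent variables with density
$f(\,\cdot-\theta)$, where $f$ is regular except for a jump at the origin, with
one-sided limits $f_-=f(0-)>f_+=f(0+)>0$. This problem was studied by Chernoff
and Rubin~\cite{CR} and by Ibragimov and Khasminskii~\cite[Chapter~5]{IKh}. Put
$\rho=\ln(f_-/f_+)$. If the errors are multiplied by $n(f_--f_+)$, the limiting
likelihood ratio is the process $Z_\rho$ given by~\eqref{proc} with
$$
X_+(t)=\rho\,\Pi_+(t)-t,\qquad X_-(t)=t-\rho\,\Pi_-(t),\qquad
\psi(z)=\frac{e^{\rho z}-1}{e^\rho-1}-z.
$$
Here $\Pi_+$ and $\Pi_-$ are Poisson processes of intensities $1/(e^\rho-1)$
and $1/(1-e^{-\rho})$. We write $\zeta_\rho$ for the corresponding variable
$\zeta$.

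\bigskip\noindent
\textbf{Model 2.} One observes a shifted discontinuous signal in a small white
Gaussian noise, see~\cite[Chapter~7.2]{IKh}. The limiting likelihood ratio is
then
$$
Z_0(t)=\exp\bigl\{W(t)-\abs t/2\bigr\},\qquad\psi(z)=z(z-1)/2,
$$
with $W$ a two-sided standard Brownian motion. We write $\zeta_0$ and $\xi_0$
for the variables~\eqref{vars}.

\bigskip

Compound Poisson examples are treated by Dachian and Negri~\cite{DN}. The main
theorem of~\cite{D} links the two models above. In particular, it states that
$\rho\,\zeta_\rho$ converges to $\zeta_0$ as $\rho\to0$, in law and with all
moments.

The law of $\xi_0$ has been known since Terent'yev~\cite{Ter}. Its density
(see Yao~\cite{Yao}) gives
\begin{equation}
\label{mle0}
\pb\{\xi_0>x\}\sim\frac{256}{9\sqrt{2\pi}}\;x^{-3/2}\,e^{-x/8},\quad
x\to\infty.
\end{equation}
However, the efficient estimator is the Bayesian one, and much less is known
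about it. The variance of $\zeta_0$ was studied by Golubev~\cite{Gol} and
computed by Rubin and Song~\cite{RS}; another derivation is due to Novikov and
Kordzakhia~\cite{NK}. As for the probabilities of large errors, exponential
upper bounds are available from~\cite{IKh}, from Novikov, Kordzakhia and
Ling~\cite{NKL} and, for L\'evy processes, from~\cite{GKN}. We know of no
counterpart of~\eqref{mle0} for the posterior mean in any model of the
form~\eqref{proc}.

Here we obtain such a counterpart for all these models. For instance,
\begin{equation}
\label{tail0}
\pb\{\zeta_0>x\}\sim H_0\,x^{-2}\,e^{-x/8},\qquad 0<H_0\leq2\pi^2.
\end{equation}
In general, the exponential rate is $-\min\psi$, the same as for $\xi$, and the
power of $x$ is $-3/2-s$, where $s$ is the point at which $\psi$ is
minimal. The informal reason is the following. A second peak of $Z$ near $x$
misleads the maximum likelihood estimator as soon as it is as high as the true
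one. To bring the posterior mean to $x$, it must outweigh the true peak by a
factor of order $x$, and this costs a further factor $x^{-s}$. The constants
are given by integrals, which we do not evaluate in closed form.

The same analysis applies to a wide class of convex losses. It is also uniform
with respect to the model, and so yields the exact zone in which the
approximation of $\rho\,\zeta_\rho$ by $\zeta_0$ has a small relative
error. Lastly, it gives a Cram\'er type theorem for the posterior mean in
Model~1.

The exponential change of measure and the factor $x^{-3/2}$ are familiar from
the study of exponential functionals and of processes in random environment;
see Kawazu and Tanaka~\cite{KT}, Geiger, Kersting and Vatutin~\cite{GKV}, and
Li and Xu~\cite{LX}. Their functionals carry no weight, which for us
corresponds to the posterior median. Other losses introduce a weight that acts
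as a moving boundary. The integral test for such boundaries, and its proof by
optional stopping, go back to Uchiyama~\cite{Uch} and Novikov~\cite{Nov}; see
also Denisov, Sakhanenko and Wachtel~\cite{DSW}. We use these ideas, and prove
the local and uniform estimates that we need.

The theorems, and the lemmas on which they rest, are stated in
Section~\ref{MR}. Section~\ref{PL} contains the proofs of the lemmas.
Section~\ref{IID} deals with Model~1, and Section~\ref{BC} with the
constant~$H_0$.

\section{Main results}
\label{MR}

The function $\psi$ is strictly convex and vanishes at $0$ and $1$, so it has a
unique minimum point $s\in\left]0,1\right[$. Put
$$
\kappa=-\psi(s)>0\quad\text{and}\quad\sigma^2=\psi''(s),
$$
and let $V$ be the centered L\'evy process with
$\ln\eb e^{zV(1)}=\psi(s+z)+\kappa$. The process $Z(-t)$ is again of the
form~\eqref{proc}, with the same $\kappa$ and with $1-s$ in place of $s$. It is
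therefore enough to study right tails.

We call $Z$ \emph{lattice} if, for some $b\in\RR$ and $\rho>0$, almost surely
$X_+(t)+bt\in\rho\ZZ$ for all $t$. We then take $\rho$ maximal and denote by
$m_\vartheta$ the measure giving mass $\rho$ to each point of
$\vartheta+\rho\ZZ$. In the non-lattice case we put $b=0$, and $m_\vartheta$ is
the Lebesgue measure for every $\vartheta$.

We consider the losses $\ell(u)=\int_0^{\abs u}w(t)\,dt$, where $w$ satisfies
the following condition.

\medskip\noindent
\textbf{(W)} The function $w$ is positive, continuous and nondecreasing on
$\left]0,\infty\right[$, and $w(1)=1$. The function $g(t)=\ln w(t\vee1)$ is
locally absolutely continuous, and $\sqrt t\,g'(t)$ is bounded and tends to $0$
as $t\to\infty$.

\medskip\noindent
Up to constant factors, this covers the losses $\abs u^p$ with $p\geq1$,
Huber's loss, and $w(t)=\exp(t^\beta)$ with $0<\beta<1/2$. The Bayesian
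estimator $\zeta^w$ is the point $x$ minimizing $\int\ell(t-x)Z(t)\,dt$. For
$w(t)=t$ it is $\zeta$. The functions
$$
R(x)=\int_x^\infty w(t-x)\,Z(t)\,dt\quad\text{and}\quad
L(x)=\int_{-\infty}^x w(x-t)\,Z(t)\,dt
$$
are finite, since $Z$ almost surely decays exponentially. They are continuous,
$R$ is strictly decreasing and $L$ is strictly increasing. Hence
\begin{equation}
\label{event}
\{\zeta^w>x\}=\{R(x)>L(x)\}.
\end{equation}

To express the constants, we introduce the independent variables
$$
T=\int_0^\infty w(t)\,e^{X_+(t)}\,dt\quad\text{and}\quad
I=\int_0^\infty e^{X_-(t)}\,dt,
$$
the following vague limits of measures on $\left[0,\infty\right[$,
\begin{equation}
\label{mu}
\begin{aligned}
\mu&=\lim_{t\to\infty}\sigma\sqrt{\pi t/2}\;
\pb\Bigl\{\int_0^t w(r)\,e^{-V(r)}\,dr\in\cdot\,\Bigr\},\\
\hat\mu&=\lim_{t\to\infty}\sigma\sqrt{\pi t/2}\;
\pb\Bigl\{\int_0^t e^{V(r)}\,dr\in\cdot\,\Bigr\},
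\end{aligned}
\end{equation}
and the function
\begin{equation}
\label{H}
H(\vartheta)=\frac{\sqrt{2/\pi}}{\sigma^3}\iiint
e^{sy}\,\pb\bigl\{T>a+e^y(\hat a+I)\bigr\}\,
\mu(da)\,\hat\mu(d\hat a)\,m_\vartheta(dy).
\end{equation}
In the lattice case $H$ is $\rho$-periodic. Otherwise it is the constant
\begin{equation}
\label{Hnl}
H=\frac{\sqrt{2/\pi}}{s\,\sigma^3}\int\eb(T-a)_+^s\,\mu(da)
\int\eb(\hat a+I)^{-s}\,\hat\mu(d\hat a),
\end{equation}
where $a_+=\max(a,0)$.

\begin{theorem}
\label{T1}
Let $Z$ be any process of the form~\eqref{proc}, and let $w$ satisfy
{\rm(W)}. Then the limits~\eqref{mu} exist, the function $H$ is finite and
continuous, and
$$
\pb\{\zeta^w>x\}=\Bigl(H\bigl(bx+\ln w(x)\bigr)+o(1)\Bigr)\,
x^{-3/2}\,w(x)^{-s}\,e^{-\kappa x}
$$
as $x\to\infty$. If
\begin{equation}
\label{test}
\int_1^\infty t^{-3/2}\,\ln w(t)\,dt<\infty,
\end{equation}
then $H$ is everywhere positive. Otherwise $H$ vanishes identically.
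\end{theorem}

For $Z_0$ we have $s=1/2$ and $\kappa=1/8$, which gives the asymptotics
in~\eqref{tail0}. Comparing with~\eqref{mle0}, we see that the
$(1-\alpha)$-quantile of $\abs{\zeta_0}$ is smaller than that of $\abs{\xi_0}$
by $4\ln\ln(1/\alpha)+O(1)$ as $\alpha\to0$. For $Z_\rho$ we have
$$
s_\rho=\frac1\rho\ln\frac{e^\rho-1}\rho>\frac12\quad\text{and}\quad
\kappa_\rho=s_\rho-\frac1\rho+\frac1{e^\rho-1}\,.
$$
So there are positive continuous $\rho$-periodic functions $H_\rho^\pm$ such
that
\begin{align*}
\pb\{\zeta_\rho>x\}&\sim H_\rho^+(x+\ln x)\;x^{-3/2-s_\rho}\,
e^{-\kappa_\rho x},\\
\pb\{\zeta_\rho<-x\}&\sim H_\rho^-(x-\ln x)\;x^{-5/2+s_\rho}\,
e^{-\kappa_\rho x}.
\end{align*}
In particular, the right tail of $\zeta_\rho$ is negligible with respect to the
left one.

The next theorem describes the relative error of the Brownian approximation on
the whole half-line.

\begin{theorem}
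\label{T2}
As $\rho\to0$, uniformly in $x\geq0$,
$$
\frac{\pb\{\pm\rho\,\zeta_\rho>x\}}{\pb\{\zeta_0>x\}}=\bigl(1+o(1)\bigr)\,
(1+x)^{\mp(s_\rho-1/2)}\,
\exp\Bigl\{\Bigl(\frac18-\frac{\kappa_\rho}\rho\Bigr)x\Bigr\}.
$$
If moreover $\rho^2x\to c\in[0,\infty]$, this ratio tends to $e^{c/576}$. In
particular, it tends to $1$ if and only if $x=o(\rho^{-2})$.
\end{theorem}

The tails of $\zeta_\rho$ also govern the moderate deviations in Model~1.

\begin{theorem}
\label{T3}
In Model~1, suppose that $f>0$ and that $\ln f$ is Lipschitz on
$\left]-\infty,0\right[$ and on $\left]0,\infty\right[$. Let
$\widetilde\theta_n$ be the posterior mean for a prior density which is
continuous and positive on a compact interval $\Theta$ and vanishes outside
it. Let $\theta$ be an interior point of $\Theta$. If $x_n\to\infty$ and
$x_n=o(\sqrt n)$, then
$$
\pb_\theta\bigl\{\pm n(f_--f_+)(\widetilde\theta_n-\theta)>x_n\bigr\}\sim
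\pb\{\pm\zeta_\rho>x_n\}.
$$
\end{theorem}

Theorems~\ref{T1} and~\ref{T2} will be obtained together. To this end,
Lemmas~\ref{L1}--\ref{L5} are stated for a sequence of processes of the
form~\eqref{proc}, whose exponents $\psi_n$ converge pointwise on $[0,1]$ to
the exponent $\psi$ of $Z$. \emph{We suppose that either $Z$ is non-lattice, or
$\psi_n=\psi$ for all $n$.} The objects attached to $\psi_n$ carry the index
$n$. The statements hold for all large $n$, with positive constants $c$ and $C$
that do not depend on $n$.

Let $B_n$ stand for $V_n$, or else for $-V_n$. Given a Lipschitz function
$\gamma$ with $\gamma(0)=0$, we put
$$
Y_n=B_n+g+\gamma\quad\text{and}\quad
A_n(t)=\int_0^t w(r)\,e^{\gamma(r)+B_n(r)}\,dr.
$$
The last integrand is at most $e^{Y_n(r)}$, with equality for $r\geq1$.

\begin{lemma}
\label{L1}
For any $K\geq0$ there is $C$ such that, for all $t\geq2$ and $a\in\RR$,
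$$
\pb\Bigl\{\int_1^t e^{B_n(r)-Kr/\sqrt t}\,dr\leq e^a\Bigr\}\leq
\frac{C\,(1+a_+)}{\sqrt t}\,.
$$
\end{lemma}

\begin{lemma}
\label{L2}
If $t>0$ and $\abs{\gamma'}\leq t^{-1/2}$ on $[0,t]$, then for all $a,j\in\RR$,
$$
\pb\bigl\{A_n(t)\leq e^a,\ j\leq Y_n(t)\leq j+1\bigr\}\leq
\frac{C\,(1+a_+)\bigl(1+(a-j)_+\bigr)}{(1+t)^{3/2}}\,.
$$
\end{lemma}

In the next lemma $U=\pi/\rho$ in the lattice case, and $U$ is an arbitrary
fixed positive number otherwise. We also put
$\varphi(z)=\sqrt{2/\pi}\,\sigma^{-3}z\,e^{-z^2/(2\sigma^2)}$ for $z>0$.

\begin{lemma}
\label{L3}
Let $t_n\to\infty$, and let $\gamma=\gamma_n$ satisfy
$\sup_{[0,t_n]}\abs{\gamma_n'}=o(t_n^{-1/2})$. Fix $\alpha>0$ and put
$$
\chi_n(u)=\eb\exp\bigl\{-\alpha A_n(t_n)-iuB_n(t_n)\bigr\}.
$$
Then
\begin{gather}
\label{dom}
\abs{\chi_n(u)}\leq C\,t_n^{-1/2}\,(1+t_nu^2)^{-1},\quad\abs u\leq U,\\
\label{clt}
\sqrt{t_n}\;\chi_n\bigl(v/\sqrt{t_n}\bigr)\to
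h(\alpha)\int_0^\infty e^{ivz}\varphi(z)\,dz,\quad v\in\RR,
\end{gather}
where the function $h$ depends only on $w$ and on the limit of $B_n$. It is
positive if~\eqref{test} holds, and zero otherwise.
\end{lemma}

\begin{lemma}
\label{L4}
Let $x_n\to\infty$, and put
$$
T_n=\int_0^\infty w(t)\,e^{X_{+,n}(t)}\,dt,\qquad
I_n=\int_0^\infty\frac{w(x_n+t)}{w(x_n)}\,e^{X_{-,n}(t)}\,dt.
$$
Then $T_n$ and $I_n$ converge in law to $T$ and $I$, and for each
$p\in\left]0,1\right[$ the moments $\eb T_n^p$ and $\eb I_n^{-p}$ are
bounded. Moreover, $T$ is unbounded and $I$ has no atoms.
\end{lemma}

These four lemmas lead to the following one.

\begin{lemma}
\label{L5}
The limits~\eqref{mu} exist, and $H$ is finite and continuous. We have
$\hat\mu\ne0$, while $\mu\ne0$ if and only if~\eqref{test} holds. Further, let
$x_n\to\infty$ and $p_n=x_n^{-3/2}w(x_n)^{-s_n}e^{-\kappa_nx_n}$. Then for any
sequence $r_n\to0$,
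\begin{equation}
\label{master}
\pb\bigl\{e^{r_n}R_n(x_n)>L_n(x_n)\bigr\}=
\Bigl(H\bigl(bx_n+g(x_n)\bigr)+o(1)\Bigr)\,p_n,
\end{equation}
and for all $r\geq0$,
\begin{equation}
\label{rough}
\pb\bigl\{e^{r}R_n(x_n)>L_n(x_n)\bigr\}\leq C\,e^r\,p_n.
\end{equation}
\end{lemma}

Theorem~\ref{T1} follows from~\eqref{event} and Lemma~\ref{L5} with
$\psi_n=\psi$ and $r_n=0$. Indeed, as $T$ is unbounded and independent of $I$,
the integrand in~\eqref{H} is everywhere positive.

To get Theorem~\ref{T2}, it suffices to consider sequences $\rho_n\to0$ and
$x_n\to x\in[0,\infty]$. If $x=\infty$, we apply Lemma~\ref{L5} to the
processes $Z_{\rho_n}(\pm t/\rho_n)$, whose exponents tend to $z(z-1)/2$, and
divide by the tail of $\zeta_0$. If $x<\infty$, both sides tend to $1$ by the
weak convergence proved in~\cite{D}, because $\pb\{\zeta_0>x\}>0$ and $\zeta_0$
has no atoms. To see the latter, note that $R(x)/Z_0(x)$ is independent of
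$L(x)/Z_0(x)$ and is distributed as $T$, and that $T$ is a strictly increasing
function of $W(1)$ once the independent process $W(t)-(t\wedge1)W(1)$,
$t\geq0$, is fixed. The last assertions of the theorem follow from
$$
s_\rho=\frac12+O(\rho)\quad\text{and}\quad
\frac{\kappa_\rho}\rho=\frac18-\frac{\rho^2}{576}+O(\rho^4).
$$

Finally, the comparison with the maximum likelihood estimator extends to all
the models through the following consequence of classical fluctuation theory.

\begin{lemma}
\label{L6}
For any process of the form~\eqref{proc} and all large $x$,
$$
c\,x^{-3/2}e^{-\kappa x}\leq\pb\{\xi>x\}\leq e^{-\kappa x}.
$$
\end{lemma}

Thus, under (W) and~\eqref{test}, the tails of $\zeta^w$ and $\xi$ have the same
exponential rate, but $\pb\{\zeta^w>x\}/\pb\{\xi>x\}=O\bigl(w(x)^{-s}\bigr)$.
This ratio tends to zero whenever the loss grows faster than linearly.

\section{Proofs of the lemmas}
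\label{PL}

We begin with some consequences of the convergence $\psi_n\to\psi$. Apply the
continuity theorem for moment generating functions to the laws of $X_{+,n}(1)$
tilted by $e^{y/2}$. It shows that $s_n$, $\kappa_n$, $\sigma_n$ converge to
$s$, $\kappa$, $\sigma$, and that $X_{\pm,n}(1)$ and $V_n(1)$ converge in law
to $X_\pm(1)$ and $V(1)$. These being L\'evy processes, the convergence also
holds in the Skorohod space. Moreover, by Doob's inequality, for some
$\delta\in\left]0,1\right[$,
\begin{equation}
\label{expmom}
\eb\exp\Bigl\{\delta\sup_{r\leq2}\abs{B_n(r)}\Bigr\}\leq C.
\end{equation}
So the Berry--Esseen inequality applies to $B_n(t)$, $t\geq1$, uniformly in
$n$. The functions $\Psi_n(u)=\ln\eb e^{-iuB_n(1)}$ converge locally uniformly,
and the real part of their limit is negative for $0<\abs u\leq U$. Therefore
\begin{equation}
\label{Psi}
\Psi_n(u)=-\sigma_n^2u^2/2+O\bigl(\abs u^3\bigr)\quad\text{and}\quad
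\operatorname{Re}\Psi_n(u)\leq-cu^2,\qquad\abs u\leq U.
\end{equation}
From now on we often omit the index $n$.

\bigskip\bigskip

Let us prove Lemma~\ref{L1}. We may suppose that $t$ is large. Put
$B^\circ(r)=B(r)-Kr/\sqrt t$, and let $\tau_1\leq\infty$ be the first integer
$k$ with $B^\circ(k)>0$. Sparre Andersen's identity
\cite[Section~XII.7]{Fel} reads
$$
\sum_{k\geq0}z^k\,\pb\{\tau_1>k\}=
\exp\sum_{k\geq1}\frac{z^k}k\,\pb\{B^\circ(k)\leq0\},\quad0<z<1.
$$
By the Berry--Esseen inequality,
$\pb\{B^\circ(k)\leq0\}\leq1/2+C/\sqrt k+C\sqrt{k/t}$. For $z=e^{-1/t}$ the
right-hand side of the identity is thus at most $C\sqrt t$. Multiplying by
$1-z$, we get
$$
\eb\min(1,\tau_1/t)\leq2\,\eb\bigl(1-e^{-\tau_1/t}\bigr)\leq C/\sqrt t.
$$

Cut the path of $B^\circ$ at the strict ascending ladder epochs of the walk
$B^\circ(k)$. The pieces are i.i.d., with durations $\tau_1,\tau_2,\ldots$
(after an infinite piece, we continue with independent copies). Call the first
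piece \emph{good} if $B^\circ(1)\geq c$ and $\int_0^1e^{B^\circ(r)}dr\geq c$,
and similarly for the others. For a small enough $c$, a piece is good with
probability at least $c$, by~\eqref{expmom} and since $\sigma_n\to\sigma>0$.

A good piece has duration $1$. The $k$-th one starts at a time at least $k-1$
and at a height at least $(k-1)c$. Choose $2\leq k\leq C(1+a_+)$ with
$c\,e^{(k-1)c}>e^a$, and let $N$ be the rank of the $k$-th good piece. On the
event of the lemma, this piece is not completed by time $t$. By Wald's
identity, the probability of this is at most
$$
\eb\sum_{i\leq N}\min(1,\tau_i/t)\leq\frac kc\cdot\frac C{\sqrt t}\,,
$$
which proves Lemma~\ref{L1}.

\bigskip\bigskip

In Lemma~\ref{L2} we may suppose $t\geq6$. We have $g\geq0$, and
$g'\leq C/\sqrt t$ on $[2t/3,t]$. So, for a suitable $K$, the event of the
lemma implies
$$
\int_1^{t/3}e^{B(r)-Kr/\sqrt t}\,dr\leq e^a\quad\text{and}\quad
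\int_1^{t/3}e^{B(t-r)-B(t)-Kr/\sqrt t}\,dr\leq e^{a-j}.
$$
These two conditions involve the increments of $B$ on the first and on the last
third of $[0,t]$. Their probabilities are bounded by Lemma~\ref{L1}, applied to
$B$ and to $-B$. Given these increments, the increment over the middle third
must fall in a prescribed interval of length $1$. By the Berry--Esseen
inequality, this has probability at most $C/\sqrt t$. The product of the three
bounds gives Lemma~\ref{L2}.

\bigskip\bigskip

We come to Lemma~\ref{L3}. Write $t=t_n$ and $\alpha=e^{-a}$, and extend
$\gamma$ by a constant after $t$. Let $\mathcal E$ be an independent standard
exponential variable, and put $\tau=\inf\{r:\alpha A(r)>\mathcal E\}$, so that
$\chi(u)=\eb\bigl[e^{-iuB(t)};\tau>t\bigr]$. For $0<r\leq t$, Lemmas~\ref{L1}
and~\ref{L2} give
\begin{gather}
\label{surv}
\pb\{\tau>r\}\leq C\,(1+a_+)\,r^{-1/2},\\
\label{loc}
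\pb\{\tau>r,\ j\leq Y(r)\leq j+1\}\leq
C\,(1+a_+)\bigl(1+(a-j)_+\bigr)(1+r)^{-3/2},
\end{gather}
with $C$ independent of $a$. In the first three steps below, the constants may
depend on $a$.

\medskip\noindent
\emph{Step 1: the position at time $\tau$.} We claim that, with
$\eps=\delta/3$,
\begin{equation}
\label{kill}
\eb\bigl[e^{\eps\abs{Y(\tau)}};\,k<\tau\leq k+1\bigr]\leq C\,(1+k)^{-3/2},
\quad0\leq k\leq t.
\end{equation}
For $k<2$ this follows from~\eqref{expmom}. For $k\geq2$, put $y=Y(k-1)$ and
$M=\sup_{0\leq r\leq2}\abs{Y(k-1+r)-y}$. Given $B$, the event
$\{k<\tau\leq k+1\}$ has probability at most
$$
e^{-\alpha A(k-1)}\exp\bigl(-\alpha e^{y-M}\bigr)
\min\bigl(1,\alpha e^{y+M}\bigr)\leq
C\,e^{-\alpha A(k-1)}\,e^{2\eps(M-\abs y)}.
$$
On this event $\abs{Y(\tau)}\leq\abs y+M$. The variable $M$ is independent of
the path up to time $k-1$, and $\eb e^{\delta M}\leq C$. So the left-hand side
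of~\eqref{kill} is at most $C\,\eb\bigl[e^{-\eps\abs y};\tau>k-1\bigr]$, and it
remains to use~\eqref{loc} and to sum over $j\in\ZZ$.

By~\eqref{surv} we have $\eb(\tau\wedge t)\leq C\sqrt t$. Further,
$g(r)=o(\sqrt r)$ as $r\to\infty$, and $\abs{\gamma(r)}\leq o(1)\,r/\sqrt t$ as
$n\to\infty$. Together with~\eqref{kill}, this gives
\begin{equation}
\label{second}
\eb\bigl[\abs{\gamma(\tau)};\tau\leq t\bigr]\to0\quad\text{and}\quad
\eb\bigl[B^2(\tau);\tau\leq t\bigr]=o(\sqrt t).
\end{equation}

Optional stopping of the martingale $e^{-iuB(r)-r\Psi(u)}$ between the times
$\tau\wedge(t/2)$ and $\tau\wedge t$ yields
\begin{align*}
\chi(u)={}&e^{t\Psi(u)/2}\,\eb\bigl[e^{-iuB(t/2)};\tau>t/2\bigr]\\
&-\eb\bigl[e^{-iuB(\tau)+(t-\tau)\Psi(u)};\,t/2<\tau\leq t\bigr].
\end{align*}
By~\eqref{Psi}, \eqref{surv} and~\eqref{kill}, for $0<\abs u\leq U$ we get
$$
\abs{\chi(u)}\leq Ct^{-1/2}e^{-ctu^2/2}+Ct^{-3/2}\sum_{k\geq0}e^{-cku^2}
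\leq Ct^{-3/2}u^{-2}.
$$
As also $\abs{\chi(u)}\leq Ct^{-1/2}$, the bound~\eqref{dom} follows.

\medskip\noindent
\emph{Step 2: the form of the limit.} Consider the measures
$$
\nu_n=\sqrt t\;\pb\bigl\{-B(t)/\sqrt t\in\cdot\,,\ \tau>t\bigr\}.
$$
Their masses are bounded. So are their second moments, since
$\eb B^2(\tau\wedge t)=\sigma_n^2\,\eb(\tau\wedge t)$. As
$Y(t)-B(t)=o(\sqrt t)$, summing~\eqref{loc} gives
$\nu_n\bigl([-z,\eta]\bigr)\leq C\eta^2+o(1)$ for all fixed $z,\eta>0$. Hence
the sequence $\nu_n$ is weakly relatively compact, and its limit points are
carried by $\left]0,\infty\right[$.

Now let $u=v/\sqrt t$ with $v$ fixed. The same martingale gives
$$
e^{-t\Psi(u)}\chi(u)=1-\eb\bigl[e^{-iuB(\tau)-\tau\Psi(u)};\tau\leq t\bigr].
$$
By~\eqref{Psi}, on $\{\tau\leq t\}$ we have
$$
-\operatorname{Im}e^{-iuB(\tau)-\tau\Psi(u)}=\frac{vB(\tau)}{\sqrt t}
+O\Bigl(\frac{B^2(\tau)}t+\frac{\tau\abs{B(\tau)}+\tau}{t^{3/2}}\Bigr).
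$$
The expectation of the remainder over $\{\tau\leq t\}$ is $o(t^{-1/2})$,
by~\eqref{second}, the bound $\eb[\tau^2;\tau\leq t]\leq Ct^{3/2}$ and the
Cauchy--Schwarz inequality. Since $e^{t\Psi(u)}\to e^{-\sigma^2v^2/2}$, we
obtain
$$
\int\sin(vz)\,\nu_n(dz)=h_n\,v\,e^{-\sigma^2v^2/2}+o(1),\qquad
h_n=\eb\bigl[B(\tau);\tau\leq t\bigr].
$$
In particular, $h_n$ is bounded. The function $ve^{-\sigma^2v^2/2}$ is the sine
transform of $\varphi$, and a finite signed measure on $\left]0,\infty\right[$
is determined by its sine transform. So, along any subsequence on which
$h_n\to h^*$, we have $h^*\geq0$ and $\nu_n\to h^*\varphi(z)\,dz$. To
get~\eqref{clt}, we must show that $h_n$ converges.

\medskip\noindent
\emph{Step 3: convergence of $h_n$.} Denote by $Y_*$ and $\tau_*$ the objects
built from the limit process with $\gamma=0$. For them,
\eqref{surv}--\eqref{kill} hold at all times. Put
$$
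h(\alpha)=\eb Y_*(\tau_*)-\eb g(\tau_*),
$$
the first term being finite by~\eqref{kill}. If all the $B_n$ equal the limit
process and $\gamma=0$, then $h_n\to h(\alpha)$ by dominated and monotone
convergence. Hence Step~2 shows that
\begin{equation}
\label{star}
h(\alpha)\geq0,\qquad\eb g(\tau_*)<\infty,\qquad
\sigma\sqrt{\pi r/2}\;\pb\{\tau_*>r\}\to h(\alpha)\quad(r\to\infty).
\end{equation}

In general, $\bigl(\tau,Y(\tau)\bigr)$ converges in law to
$\bigl(\tau_*,Y_*(\tau_*)\bigr)$. Indeed, in a Skorohod representation $A_n$
converges locally uniformly to a strictly increasing function, and $Y_*$ is
almost surely continuous at $\tau_*$, which has a density given the
path. By~\eqref{second},
$$
h_n=\eb\bigl[Y(\tau);\tau\leq t\bigr]-\eb\bigl[g(\tau);\tau\leq t\bigr]+o(1),
$$
and the first term tends to $\eb Y_*(\tau_*)$ by~\eqref{kill}.

If~\eqref{test} holds, then~\eqref{kill} shows that the variables
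$g(\tau)\1_{\{\tau\leq t\}}$ are uniformly integrable, and so
$h_n\to h(\alpha)$. If~\eqref{test} fails, then
$$
\int_1^\infty g'(r)\,r^{-1/2}\,dr=\frac12\int_1^\infty g(r)\,r^{-3/2}\,dr
=\infty.
$$
But $\int g'(r)\,\pb\{\tau_*>r\}\,dr=\eb g(\tau_*)$ is finite, so~\eqref{star}
forces $h(\alpha)=0$. Fatou's lemma gives $\limsup h_n\leq h(\alpha)=0$, and
Step~2 gives $\liminf h_n\geq0$. Thus~\eqref{clt} holds in both cases.

\medskip\noindent
\emph{Step 4: positivity under~\eqref{test}.} By~\eqref{star} and the extended
continuity theorem \cite[Section~XIII.1]{Fel}, $h$ is the Laplace transform of
a measure. So it suffices to show that $h(e^{-a})>0$ for some large
$a$. By~\eqref{surv} and dominated convergence,
$$
\eb g(\tau_*)\leq\int_1^\infty g'(r)\min\bigl(1,Ca/\sqrt r\bigr)\,dr=o(a),
\quad a\to\infty.
$$
On the other hand, the hazard rate of $\tau_*$ given the path is at most
$e^{Y_*(r)-a}$. So, for $z\geq0$, the bound~\eqref{loc} yields
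\begin{align*}
\pb\{Y_*(\tau_*)\leq a-z\}&\leq\sum_{k\geq0}e^{-z-k}\int_0^\infty
\pb\{\tau_*>r,\ k\leq a-z-Y_*(r)\leq k+1\}\,dr\\
&\leq Ca\,(1+z)\,e^{-z}.
\end{align*}
Hence $\eb Y_*(\tau_*)\geq a-O(\ln a)$ and $h(e^{-a})\geq a-o(a)$. This
completes the proof of Lemma~\ref{L3}.

\bigskip\bigskip

Next we check Lemma~\ref{L4}. By (W), the weights $w(t)$ and $w(x_n+t)/w(x_n)$
are at most $e^{C\sqrt t}$. The second one is at least $1$ and tends to $1$
locally uniformly. Since $\eb\int_0^1e^{X_\pm(t)}dt=1$, the independence of the
increments and Jensen's inequality give, for $0<p<1$ and integer $N\geq0$,
$$
\eb\Bigl(\int_N^\infty e^{C\sqrt t+X_\pm(t)}\,dt\Bigr)^p\leq
\sum_{k\geq N}e^{Cp\sqrt{k+1}}\;\eb e^{pX_\pm(k)}\leq C'e^{-cN}.
$$
This bounds $\eb T_n^p$. It also reduces the convergence in law to that of the
integrals over $[0,N]$, which follows from the convergence of the processes.

By Doob's inequality for the submartingale $\bigl(e^{X_-/2}-1\bigr)^2$,
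$$
\pb\{I_n<z\}\leq\pb\Bigl\{\inf_{t\leq ez}X_-(t)\leq-1\Bigr\}\leq
C\bigl(1-e^{ez\psi_n(1/2)}\bigr)\leq Cz,
$$
which bounds $\eb I_n^{-p}$. Finally, $T$ and $I$ are finite and have infinite
means. So $T$ is unbounded and $I$ is not constant. By Bertoin, Lindner and
Maller~\cite{BLM}, a finite exponential functional of a L\'evy process is
either constant or without atoms. Lemma~\ref{L4} follows.

\bigskip\bigskip

We can now prove Lemma~\ref{L5}. Let $h$ be the function of Lemma~\ref{L3} for
the process $-V$ and the weight $w$, and $\hat h$ the one for the process $V$
and the weight $1$. By~\eqref{star} and the extended continuity theorem, the
limits~\eqref{mu} exist and have Laplace transforms $h$ and $\hat h$. This
settles the assertions about $\mu$ and $\hat\mu$.

Write $x=x_n$ and $t=x/2$, and let $d\pb^*=e^{s_nX_+(x)+\kappa_nx}\,d\pb$.
Under $\pb^*$, the process $X_+$ on $[0,x]$ is a copy of $V_n$, and
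$B(r)=X_+\bigl((x-r)-\bigr)-X_+(x)$ is a copy of $-V_n$. The process $X_-$ and
the increments of $X_+$ after $x$ keep their laws and remain independent of
these. Put
$$
y=g(x)-X_+(x),\quad A=\int_0^tw(r)\,e^{B(r)}\,dr,\quad
\hat A=\int_0^te^{g(x-r)-g(x)+X_+(r)}\,dr.
$$
Then $L(x)/Z(x)=A+e^y(\hat A+I_n)$, while $R(x)/Z(x)$ is an independent copy of
$T_n$, which we denote by the same letter. Therefore, for any real $r$,
\begin{equation}
\label{repr}
\frac{\pb\{e^rR(x)>L(x)\}}{p_n}=
x^{3/2}\,\eb^*\bigl[e^{s_ny};\ e^rT_n>A+e^y(\hat A+I_n)\bigr].
\end{equation}

\medskip\noindent
\emph{Domination.} Put $T'=e^rT_n$ and fix $p\in\left]s,1\right[$. The event
in~\eqref{repr} implies that $\int_0^xw\,e^B=A+e^y\hat A\leq T'$ and that
$e^y<T'/I_n$. For $j\leq y\leq j+1$, the second inequality gives
$e^{s_ny}\leq Ce^{-c\abs j}\bigl(1+(T'/I_n)^p\bigr)$. We apply Lemma~\ref{L2}
with $\gamma=0$, conditionally on $(T_n,I_n)$. The contribution of
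$\{j\leq y\leq j+1\}$ to~\eqref{repr} is then at most the expectation of
\begin{equation}
\label{major}
C\,(1+\abs j)\,e^{-c\abs j}\,\bigl(1+(\ln T')_+\bigr)^2
\bigl(1+(T'/I_n)^p\bigr).
\end{equation}
Summing over $j$ and using Lemma~\ref{L4}, we obtain~\eqref{rough}. Since $T_n$
has bounded moments of some order larger than $p$, we also see that, for
bounded $r$, the contribution of $\{\abs y>N\}\cup\{T_n>N\}$ tends to zero as
$N\to\infty$, uniformly in $n$.

By Lemma~\ref{L1}, both $\mu$ and $\hat\mu$ give mass at most $C(1+a_+)$ to
$[0,e^a]$. So the bound~\eqref{major} applies to the integral~\eqref{H} as
well, and $H$ is finite. As $I$ has no atoms, the integrand in~\eqref{H} is
continuous in $y$, and $H$ is continuous by dominated convergence.

\medskip\noindent
\emph{The local limit.} In the lattice case $y\in bx+g(x)+\rho\ZZ$. Passing to
subsequences, we may assume that $bx+g(x)\to\vartheta$ modulo $\rho$. We claim
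that, in both cases,
\begin{equation}
\label{vague}
x^{3/2}\,\pb^*\bigl\{(A,\hat A,y)\in\cdot\,\bigr\}\to
\sqrt{2/\pi}\,\sigma^{-3}\,\mu\otimes\hat\mu\otimes m_\vartheta
\end{equation}
vaguely on $\left[0,\infty\right[^2\times\RR$. Indeed,
$y=g(x)+B(t)-X_+(t)$, and the two halves of the path are independent. Hence,
for $\alpha,\beta>0$,
$$
\eb^*e^{-\alpha A-\beta\hat A-iuy}=e^{-iug(x)}\,\chi(u)\,\hat\chi(-u).
$$
Here $\chi$ is the function of Lemma~\ref{L3} for $-V_n$, $w$, $\gamma=0$ and
$\alpha$. The function $\hat\chi$ corresponds to $V_n$, the weight $1$,
$\gamma(r)=g(x-r)-g(x)$ and $\beta$; this $\gamma$ is admissible by (W). Let
$F$ be continuous on $[-U,U]$. Substitute $u=v/\sqrt t$, and use~\eqref{dom},
\eqref{clt}, $g(x)=o(\sqrt x)$ and Plancherel's identity. We get
\begin{align*}
\frac{x^{3/2}}{2\pi}\int_{-U}^UF(u)\,e^{-iug(x)}\chi(u)\,\hat\chi(-u)\,du
&\to2^{3/2}F(0)\,h(\alpha)\,\hat h(\beta)\int_0^\infty\varphi^2(z)\,dz\\
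&=\sqrt{2/\pi}\,\sigma^{-3}F(0)\,h(\alpha)\,\hat h(\beta).
\end{align*}
The convergence is uniform over the functions $F(u)=e^{iuz}$ with $z$ in a
bounded set. It follows that the measures
$x^{3/2}\,\eb^*\bigl[e^{-\alpha A-\beta\hat A};y\in\cdot\,\bigr]$ converge
vaguely to $\sqrt{2/\pi}\,\sigma^{-3}h(\alpha)\hat h(\beta)\,m_\vartheta$. In
the lattice case this is the inversion formula. In the non-lattice case $U$ is
arbitrary, and it suffices to test vague convergence on integrable functions
with compactly supported Fourier transform \cite[Section~10.2]{Bre}. The
continuity theorem for Laplace transforms now gives~\eqref{vague}.

\medskip\noindent
\emph{Conclusion.} Take $r=r_n$ in~\eqref{repr}. On
$\{\abs y\leq N,\ T_n\leq N\}$, the event in~\eqref{repr} confines
$(A,\hat A,y)$ to a compact set. The set $\{T=a+e^y(\hat a+I)\}$ is negligible
for the limit measure, since $I$ has no atoms. So, for all but countably many
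$N$, we can pass to the limit in this part of~\eqref{repr} by~\eqref{vague} and
Lemma~\ref{L4}. Letting $N\to\infty$, we obtain~\eqref{master}, and
Lemma~\ref{L5} is proved.

\bigskip\bigskip

We finish with Lemma~\ref{L6}. As $Z^s$ is a supermartingale on $\RR_+$,
$$
\pb\{\xi>x\}\leq\pb\Bigl\{\sup_{t\geq x}Z(t)\geq1\Bigr\}\leq\eb Z^s(x)
=e^{-\kappa x}.
$$
For the lower bound, let $S=\sup X_+$, and let $G$ be the first time at which
$X_+$ or its left limit equals $S$. By the Wiener--Hopf factorization
\cite[Section~45]{Sato}, $(G,S)$ is distributed as the sum of the points of a
Poisson process on $\left]0,\infty\right[^2$ with intensity
$t^{-1}\,\pb\{X_+(t)\in dy\}\,dt$. For a large fixed $N$ and all large $t$, the
Berry--Esseen inequality gives
$$
\pb\{X_+(t)>1\}\geq e^{-\kappa t-sN}\,\pb\{1<V(t)\leq N\}\geq
c\,t^{-1/2}e^{-\kappa t}.
$$
So the Poisson process has a point in
$\left]x,\infty\right[\times\left]1,\infty\right[$ with probability at least
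$c\,x^{-3/2}e^{-\kappa x}$, and then $G>x$ and $S>1$. The independent event
$\{\sup X_-\leq1\}$ has probability at least $1-e^{-1}$. Together these events
imply $\xi>x$, which proves Lemma~\ref{L6}.

\section{The density with a jump}
\label{IID}

Here we prove Theorem~\ref{T3}. After a shift and a change of scale,
$\theta=0$ and $f_--f_+=1$, so that $f_\pm$ are the intensities of
$\Pi_\pm$. Write $\ln f=\phi+\rho\,\1_{\left]-\infty,0\right[}$, where $\phi$
is Lipschitz on $\RR$ with some constant $K\geq1$. Then $f$ has bounded
variation, and $\int\phi'f=f_--f_+=1$. If $\eta_1,\ldots,\eta_n$ are the
observations, the likelihood ratio $Z^{(n)}(u)$ at the point $u/n$ satisfies
$$
\ln Z^{(n)}(u)=\rho\,N(u)-u-\int_0^uS(v)\,dv,\qquad
S(v)=\frac1n\sum_{i=1}^n\phi'\Bigl(\eta_i-\frac vn\Bigr)-1.
$$
Here $N(u)$ is the number of points $n\eta_i$ between $0$ and $u$, taken with
the sign of $u$. Likewise, $\ln Z_\rho(u)=\rho\,N(u)-u$ if $N$ counts the points
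of a Poisson process with intensity $f_\pm$ on $\RR_\pm$.

We treat the right tail. The argument for the left one is identical, with
Lemma~\ref{L5} applied to $Z_\rho(-t)$. Write $x=x_n$ and
$p=\pb\{\zeta_\rho>x\}$. By Theorem~\ref{T1}, an event of probability
$O(e^{-2\kappa_\rho x})$ has probability $o(p)$; we call it negligible.

\medskip\noindent
\emph{Localization.} Let $Z$ be either $Z^{(n)}$ or $Z_\rho$. The function
$e^{Ku}Z(u)$ is nondecreasing, and $\eb Z^{1/2}(u)\leq e^{-c\abs u}$. For
$Z^{(n)}$ this last bound holds when $u/n$ stays in a bounded set. Indeed, the
squared Hellinger distance between $f$ and $f(\,\cdot-v)$ is at least $c\abs v$
for small $v$ because of the jump, and is continuous and positive for
$v\ne0$. Hence
$$
\eb\Bigl(\int_{\abs u>\Lambda x}\abs u\,Z(u)\,du\Bigr)^{1/2}\leq
C\sum_{\abs k\geq\Lambda x-1}\abs k^{1/2}e^{-c\abs k},
$$
where for $Z^{(n)}$ the integral is restricted to $n\Theta$. Fix $\Lambda\geq2$
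so large that this integral exceeds $1$ only on a negligible event, and put
$J=[-\Lambda x,\Lambda x]$. As $Z\geq e^{-K}$ on $[0,1]$, we always have
$\int_0^1\abs{u-x}Z(u)\,du\geq cx$. So, off the negligible event, the integral
of $\abs{u-x}Z(u)$ outside $J$ is at most $C/x$ times its integral over
$[0,1]$.

Consider the following function of the points lying in $J$:
$$
D=\ln\frac{\int_x^{\Lambda x}(u-x)\,e^{\rho N(u)-u}\,du}
{\int_{-\Lambda x}^x(x-u)\,e^{\rho N(u)-u}\,du}\,.
$$
For the Poisson points, the preceding bound and Lemma~\ref{L5} give
\begin{equation}
\label{D}
\pb\{D>r_n\}\sim p\ \text{ if } r_n\to0,\qquad
\pb\{D>-r\}\leq Ce^rp\ \text{ for } r\geq0.
\end{equation}

\medskip\noindent
\emph{Replacing the Poisson points by the sample.} Let $M$ be the number of
points in $J$. By Chernoff's inequality, $\{M>\Lambda'x\}$ is negligible for
both point processes if $\Lambda'$ is large. Put $\pi_n=\pb\{n\eta_1\in J\}$,
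so that $n\pi_n=(f_-+f_+)\Lambda x+O(x^2/n)$. At a configuration
$u_1,\ldots,u_M$ with $M\leq\Lambda'x$, the density of the law of the sample
points in $J$ with respect to the Poisson law is
$$
\frac{n!\,(1-\pi_n)^{n-M}}{(n-M)!\,n^M}\;e^{(f_-+f_+)\Lambda x}
\prod_{i=1}^M\frac{f(u_i/n)}{f_{\operatorname{sign}u_i}}=e^{O(x^2/n)}.
$$
As $x^2/n\to0$, the relations~\eqref{D} hold for the sample too.

\medskip\noindent
\emph{The regular part of the likelihood.} Put $\Delta=\int_J\abs{S(v)}dv$, and
condition on the points in $J$, with $M\leq\Lambda'x$. The other observations
are then i.i.d., with a law at total variation distance $O(x/n)$ from that of
$\eta_1$. Since $\phi'$ is bounded and $f$ has bounded variation, the
conditional mean of $S(v)$ is $O(x/n)$, uniformly in $v\in J$. By the
inequalities of Jensen and Hoeffding, for $\lambda>0$ the conditional
expectation of $e^{\lambda\Delta}$ is at most
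$2\exp\{C(\lambda+\lambda^2)x^2/n\}$. We take $\lambda=\sqrt n/x\to\infty$. The
conditional probability of $\{\Delta>r\}$ is then at most $Ce^{-\lambda r}$.

The prior density at $u/n$ tends to its value at $0$, uniformly in $u\in
J$. So there are numbers $\eps_n\to0$ such that, off a negligible event,
$$
\{D>2\Delta+\eps_n\}\subset\{n\widetilde\theta_n>x\}\subset
\{D>-2\Delta-\eps_n\}.
$$
By~\eqref{D}, the intersection of each of the two outer events with
$\{\Delta\leq\lambda^{-1/2}\}$ has probability $p\,(1+o(1))$. The rest of the
larger event has probability at most
$$
o(p)+C\,p\sum_{k\geq0}e^{2k}\,e^{-\lambda(k+\lambda^{-1/2})}=o(p).
$$
Theorem~\ref{T3} is proved.

\section{The Brownian constant}
\label{BC}

It remains to establish the bound on $H_0$ announced in~\eqref{tail0}. We show
that, for $Z=Z_0$ and $w(t)=t$,
\begin{equation}
\label{H0}
H_0=\frac\pi2\int\eb(T-a)_+^{1/2}\,\mu(da)\leq2\pi^2.
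\end{equation}
We denote by $G_q$ a gamma variable of shape $q$, and use Dufresne's
identity~\cite{Duf}: for $\eps>0$, the integral
$\int_0^\infty e^{W(t)-\eps t}dt$ is distributed as $2/G_{2\eps}$.

First let $w(t)$ be either $1$ or $t$, and put
$A^\eps=\int_0^\infty w(t)\,e^{W(t)-\eps t}\,dt$. Let $\tau$ be the time used in
the proof of Lemma~\ref{L3}, with $B=W$ and $\gamma=0$. By Girsanov's theorem,
$\eb e^{\pm\eps W(\tau)-\eps^2\tau/2}$ is the probability that this time is
finite when $W$ is given the drift $\pm\eps$. For the positive drift it equals
$1$. Hence
$$
\frac1{2\eps}\,\eb e^{-\alpha A^\eps}=
\eb\,e^{-\eps^2\tau/2}\,\frac{\sinh\bigl(\eps W(\tau)\bigr)}\eps\to
\eb W(\tau)=h(\alpha),\quad\eps\to0,
$$
the convergence being dominated by~\eqref{kill} and $g(t)\leq\ln(1+t)$. Thus
$\hat\mu$ and $\mu$ are the vague limits of
$(2\eps)^{-1}\pb\{A^\eps\in\cdot\,\}$ for the two weights. In particular,
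$\hat\mu$ is the image of $e^{-z}dz/z$ under $z\mapsto2/z$. As $I$ is
distributed as $2/G_1$, we find
$$
\int\eb(\hat a+I)^{-1/2}\,\hat\mu(d\hat a)=\int_0^\infty\!\!\int_0^\infty
\Bigl(\frac2z+\frac2{z'}\Bigr)^{-1/2}\frac{e^{-z-z'}}z\,dz\,dz'
=\frac{\pi^{3/2}}{4\sqrt2}\,.
$$
Substituting this in~\eqref{Hnl} gives the equality in~\eqref{H0}.

Now let $w(t)=t$ and $0<\eps<1/2$. Put $r=1/2+\eps$ and $k=r(1-r)/2$, and let
$$
Z^\eps(t)=\exp\bigl\{W(t)-t_+/2-\eps(-t)_+\bigr\},\qquad
\Sigma=\int_\RR Z^\eps(t)\,dt.
$$
Denote by $Q_u$, $0<u<1$, the quantiles of the density $Z^\eps/\Sigma$, and by
$\bar Q=\int_0^1Q_u\,du$ its mean. Then $T-A^\eps$, with independent terms, is
distributed as $\Sigma\bar Q$.

The change of measure with density $e^{kx}Z^\eps(x)^r$ moves the change of
drift from $0$ to $x$. So
$\eb F\bigl(Z^\eps(x+\cdot\,)\bigr)=e^{-kx}\,\eb F(Z^\eps)$ for every
$x\in\RR$ and every nonnegative functional $F$ which is homogeneous of degree
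$r$. Let $Q$ be any of the $Q_u$ or $\bar Q$, and put
$c(Q)=\eb[\Sigma^r;Q>0]$. It follows that
$\eb[\Sigma^r;Q>x]=c(Q)\,e^{-kx}$, and so
\begin{equation}
\label{moment}
\eb(T-A^\eps)_+^r=c(\bar Q)\,\Gamma(1+r)\,k^{-r}.
\end{equation}

By Dufresne's identity, the mass $v$ which $Z^\eps/\Sigma$ gives to $\RR_-$ has
density $2\eps(1-v)^{2\eps-1}$, and $\Sigma=2/\bigl(v(1-v)G_{2r}\bigr)$ with
$G_{2r}$ independent of $v$. Since $\{Q_u>0\}=\{v<u\}$, we get
$$
\frac{c(Q_u)}{2\eps}=\frac{2^r\,\Gamma(r)}{\Gamma(2r)}
\int_0^uv^{-r}(1-v)^{r-2}\,dv=
\frac{2^r\,\Gamma(r)}{(1-r)\,\Gamma(2r)}\Bigl(\frac u{1-u}\Bigr)^{1-r}.
$$

Let $\widetilde\pb$ be the probability with density
$\Sigma^r\1_{\{Q_{1/2}>0\}}/c(Q_{1/2})$. The difference $Q-Q_{1/2}$ is invariant
under shifts. So the shift identity also shows that, under the measure
$\Sigma^r\,d\pb$, the law of $(Q_{1/2},Q-Q_{1/2})$ is the product of
$c(Q_{1/2})\,ke^{-kx}dx$ and of the $\widetilde\pb$-law of
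$Q-Q_{1/2}$. Therefore
$c(Q)=c(Q_{1/2})\,\widetilde\eb\,e^{k(Q-Q_{1/2})}$, and H\"older's inequality
gives
$$
\frac{c(\bar Q)}{2\eps}\leq\exp\int_0^1\ln\frac{c(Q_u)}{2\eps}\,du
=\frac{2^r\,\Gamma(r)}{(1-r)\,\Gamma(2r)}\to2\sqrt{2\pi},\quad\eps\to0.
$$
Finally, by~\eqref{moment} and Fatou's lemma for vaguely convergent measures,
$$
\int\eb(T-a)_+^{1/2}\,\mu(da)\leq2\sqrt{2\pi}\;\Gamma(3/2)\,\sqrt8=4\pi,
$$
which completes the proof of~\eqref{H0}.

\end{document}
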